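# Advising a Monotone Human: Chains, Antichains and the Regret of Risk Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of Bordt and von Luxburg, a machine that advises a privately informed human can be forced to try its $N$ policies one at a time. We ask what changes if recommendations are partially ordered and the human never reacts less strongly to a stronger recommendation. For a fixed number of actions and large $N$, we show that the minimax regret is of order $\min\{T,\inf_k (T/k+\sqrt{Tw_k\ln N})\}$, where $w_k$ is the largest size of a union of $k$ antichains. The algorithm uses chains, the lower bound uses antichains, and the Greene–Kleitman theorem makes them meet. For a real-valued risk score and $K$ actions, the rate is $\min\{T,KT^{2/3}(\ln N)^{1/3}\}$. We also prove a converse. With two actions and a machine that keeps to the suggestions of its policies, a class of human responses permits efficient learning if and only if it is monotone for some order of finite width.

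## 1 Introduction

Algorithmic advice often comes with a notion of strength. Consider three interfaces:

1. A judge sees a risk score and chooses among increasingly strict conditions of release.
2. A doctor sees one of several kinds of alert, together with its severity.
3. A doctor sees several scores at once, one for each organ system.

The first is totally ordered and the others are partially ordered. In each, it is plausible that more alarming advice does not produce a milder decision on the same case.

Bordt and von Luxburg (2022) model such advice as a contextual bandit with private information and opacity. They prove that a machine with $N$ policies can suffer regret of order $\sqrt{TN}$, even if the human has two actions and does not learn. Their bound with logarithmic dependence on $N$ pays for the number of possible recommendations, so it is vacuous for a continuous score. The human in their lower bound, however, reacts to different recommendations in unrelated ways.

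How much is it worth to know that the human respects an order? And could some other assumption on her responses do the same job? We obtain the following answers.

- For every partial order, the minimax regret is determined by its Greene–Kleitman numbers $w_k$ (Theorem 6). For a fixed number of actions, the bounds match up to a constant if $N\ge T^2$, and up to $\sqrt{\ln N}$ in general.
- For a single score, we also determine the dependence on the number of actions (Theorem 7). It is linear, whereas ordinary contextual bandits pay a square root.
- With two actions and a machine that keeps to the suggestions of its policies, every class of responses has regret exponent $1/2$, $2/3$ or $1$. An order derived from the class decides which (Theorem 8).
- The gain comes entirely from watching the human. If her action is hidden, monotonicity does not help (Proposition 3).

The exponent $2/3$ is familiar from threshold feedback on a line, and we do not claim it as new for a total order with two actions. Section 8 identifies the ideas that we take from that literature.

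## 2 The model: Stronger advice, stronger action

### 2.1 Formal setup

In round $t=1,\dots,T$, the machine sees a context $x_t$ and gives a recommendation $r_t\in\mathcal R$. The human sees $r_t$ and a private context $z_t$, and takes an action $a_t\in\{1,\dots,K\}$. Both observe $a_t$ and the reward $y_t=Y_t(a_t)\in[0,1]$. The triples $(x_t,z_t,Y_t)$ are i.i.d.

The machine has a set $\Pi_1$ of at most $N$ policies, each mapping contexts to recommendations. Until Section 7.2, the human follows a fixed policy $g$ that the machine need not know. We call $h_t=g(\cdot,z_t)$ her *response* in round $t$. The machine sees only one value of it, $a_t=h_t(r_t)$. The regret is
$$\mathrm{Reg}_T=\max_{f\in\Pi_1}\mathbb E\sum_{t=1}^T\big[Y_t(h_t(f(x_t)))-y_t\big].$$

**Definition 1 (Monotone human).** Let $\preceq$ be a partial order on $\mathcal R$. The human is *monotone* if $r\preceq r'$ implies $g(r,z)\le g(r',z)$ for all $z$.

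The minimax regret $R_T$ is the infimum over algorithms of the supremum of $\mathrm{Reg}_T$ over context spaces, distributions, policy sets and monotone humans. The algorithm knows $T$, $K$, $\Pi_1$ and the order. We assume $K,N,|\mathcal R|\ge2$, and $c,C$ denote positive universal constants.

A *chain* is a set of pairwise comparable recommendations. An *antichain* is a set of pairwise incomparable ones.

**Definition 2 ($k$-width).** Let $w_k$ be the supremum of the sizes of finite subsets of $\mathcal R$ that are unions of $k$ antichains. We call $w_1$ the *width*.

Clearly $w_{j+k}\le w_j+w_k$ and $w_k\ge\min\{k,|\mathcal R|\}$. The theorem of Greene and Kleitman (1976) states that in a finite partial order,
$$w_k=\min_{\mathcal C}\sum_{\Gamma\in\mathcal C}\min\{|\Gamma|,k\},\tag{1}$$
where $\mathcal C$ ranges over partitions into chains.

### 2.2 What the assumption does and does not say

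**Rewards remain arbitrary.** Only the action is monotone. The expected reward can have a spike at a single score, because the human's threshold may sit just above that score when the mild action is right and just below it otherwise. Rounding scores to a fixed grid therefore fails.

**The human remains opaque.** Her thresholds can change from case to case and can depend on the rewards through $z_t$. She need not be calibrated or rational.

## 3 Two baselines that ignore the action

Treating policies as arms gives regret $O(\sqrt{TN})$ (Audibert and Bubeck, 2010). Running EXP4 with recommendations as arms gives $\sqrt{2T|\mathcal R|\ln N}$ (Auer et al., 2002). Neither method looks at $a_t$, and any substantial improvement has to. To state this, write
$$D(w)=\max\big\{\min(w,N),\ \min(w,\sqrt N)\ln N\big\}.$$
For $w\ge2$ and $N\ge w^2$, this is simply $w\ln N$.

**Proposition 3 (Monotonicity is useless if actions are hidden).** If the machine observes rewards but not actions, then for every order the minimax regret is at least $c\min\{T,\sqrt{TD(|\mathcal R|)}\}$.

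The Supplement contains all proofs.

## 4 A lower bound from antichains

We return to observed actions. On an antichain, monotonicity imposes no constraint. On a union of $k$ antichains, it still leaves room to hide an advantage of order $\min\{1,K/k\}$ at any one recommendation.

**Theorem 4 (Lower bound in the $k$-width).** For every order and every $k\ge1$,
$$R_T\ \ge\ c\min\Big\{T,\ \frac{KT}{k},\ \sqrt{TD(w_k)}\Big\}.$$

In the hard instance, the human's typical action rises slowly from one antichain to the next. At the recommendation of the best policy, she uses the slack in this slope to choose the better of two adjacent actions. The feedback at every other recommendation is unchanged. For infinite width, we recover the $\sqrt{TN}$ bound of Bordt and von Luxburg for $T\ge N$.

## 5 Efficient learning from chains

Suppose $r^-\preceq r\preceq r^+$. If the human acts alike at $r^-$ and $r^+$, she acts the same way at $r$. Writing $\ell(r)=1-Y(h(r))$ for the loss, we get
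$$\ell(r)\ \ge\ \ell(r^-)-\big(h(r^+)-h(r^-)\big).\tag{2}$$
The right side is a sum of two terms, each observable with one recommendation. It can therefore be estimated without bias, although the machine never sees both $h(r^-)$ and $h(r^+)$.

> **Algorithm Chain-EXP4**
>
> **Parameters:** an integer $m\ge1$, $k=K^2m$, and $\eta>0$. Let $Q_1$ be uniform on $\Pi_1$.
>
> **In round $t$:**
>
> 1. Let $p(r)=Q_t(\{f:f(x_t)=r\})$. Using (1), partition the support of $p$ into chains $\Gamma$ with $\sum_\Gamma\min\{|\Gamma|,k\}\le w_k$.
> 2. If $|\Gamma|\le k$, every element of $\Gamma$ is a *probe*. Otherwise the probes are the least element of $\Gamma$ and, for $j=1,\dots,m$, the least $r\in\Gamma$ with $p(\{r'\in\Gamma:r'\preceq r\})\ge j\,p(\Gamma)/m$.
> 3. For $r\in\Gamma$, let $r^-\preceq r\preceq r^+$ be the nearest probes in $\Gamma$. Draw $f_t\sim Q_t$ and recommend $f_t(x_t)^-$ or $f_t(x_t)^+$ with equal probability. Let $\pi$ be the resulting law of $r_t$.
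> 4. Observe $a_t$ and $y_t$. For a probe $r$, set
> $$\hat\ell_t(r)=\frac{1\{r_t=r\}(1-y_t)}{\pi(r)}+K-1.$$
> For any other $r$ in the support of $p$, set
> $$\hat\ell_t(r)=\frac{1\{r_t=r^-\}(a_t-y_t)}{\pi(r^-)}+\frac{1\{r_t=r^+\}(K-a_t)}{\pi(r^+)}.$$
> 5. Update $Q_{t+1}(f)\propto Q_t(f)\exp\big(-\eta\,\hat\ell_t(f(x_t))\big)$.

Probing at quantiles of exponential weights is an idea of Okoroafor et al. (2023), who use it to estimate a distribution function. Here a short chain is explored point by point, while a long chain is sandwiched between probes. Each chain then costs $O(\min\{|\Gamma|,k\})$ in variance, which is the quantity in (1).

**Theorem 5 (Upper bound in the $k$-width).** Let $k=K^2m$ and $w_k<\infty$. With $\eta=\sqrt{\ln N/(3Tw_k)}$, Chain-EXP4 satisfies
$$\mathrm{Reg}_T\le\frac{3KT}{2m}+\sqrt{12\,Tw_{k}\ln N}.$$
This also holds if an adversary chooses $x_t$, $Y_t$ and a monotone $h_t$ based on earlier rounds. Each round with a non-monotone response adds at most $2K$.

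Together, the two bounds answer our first question.

**Theorem 6 (Minimax regret for every order).** Let
$$\rho_T=\min\Big\{T,\ \sqrt{TN},\ \inf_{k\ge1}\Big(\frac{KT}{k}+\sqrt{Tw_k\ln N}\Big)\Big\}.$$
Then $c\rho_T/\sqrt{\ln N}\le R_T\le CK\rho_T$. If $N\ge\min\{T,|\mathcal R|\}^2$, then $R_T\ge c\rho_T$.

The table gives examples for fixed $K$ and $d$, with $N\ge T^2$. All rates are capped at $T$, and simultaneous scores are ordered coordinatewise.

| Interface | $w_k$ | Order of $R_T$ |
|---|---|---|
| $n$ unrelated messages | $n$ | $\sqrt{Tn\ln N}$ |
| One real score | $k$ | $(T^2\ln N)^{1/3}$ |
| One of $n$ alerts, with a real severity | $nk$ | $(nT^2\ln N)^{1/3}$ |
| $d$ scores with $n$ levels each | $\Theta(n^{d-1}\min\{k,n\})$ | $\min\{(n^{d-1}T^2\ln N)^{1/3},\sqrt{Tn^d\ln N}\}$ |
| Two real scores | $\infty$ | $T$ |

For the fourth row, the grid splits into $n^{d-1}$ chains of size $n$, and also into at most $dn$ antichains of constant coordinate sum. These partitions bound $w_k$ from above and below.

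## 6 How difficult are risk scores?

Theorem 6 leaves a factor of $K$ open. We close this gap for a single score.

**Theorem 7 (Minimax regret of a score).** Let $\mathcal R$ be a finite or infinite chain, and let
$$\sigma_T=\min\big\{T,\ \sqrt{TN},\ \sqrt{T|\mathcal R|\ln N},\ KT^{2/3}(\ln N)^{1/3}\big\}.$$
Then $c\sigma_T/\sqrt{\ln N}\le R_T\le C\sigma_T$. If $N\ge\min\{T,|\mathcal R|\}^2$, then $R_T\ge c\sigma_T$.

A continuous score is thus as hard as about $K^2(T/\ln N)^{1/3}$ unrelated messages. The variance of order $K^2$ in Step 4 of the algorithm may look wasteful, but it reflects a real obstacle. If the human's overall strictness varies by order $K$ between cases, a shift by one action is hard to detect. This lets the lower bound hide $K^2$ times as many candidates as in Theorem 4.

## 7 Other assumptions about the human

### 7.1 Efficient learning requires an order of finite width

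Take two actions, labelled $0$ and $1$. Replace monotonicity by the assumption that all responses lie in a known class $\mathcal H\subseteq\{0,1\}^{\mathcal R}$. Identify recommendations that no member of $\mathcal H$ distinguishes, and suppose that at least two remain. Define
$$r\preceq_{\mathcal H}r'\iff h(r)\le h(r')\text{ for all }h\in\mathcal H.$$
This is the largest order for which all of $\mathcal H$ is monotone.

Call a machine *proper* if it always picks $r_t\in\{f(x_t):f\in\Pi_1\}$. Both baselines and Chain-EXP4 are proper. Let $R_T(\mathcal H)$ be the minimax regret of proper machines.

**Theorem 8 (Three kinds of response classes).** Let $N\ge\max\{4,T^2\}$ and $T\ge\ln N$. Up to factors that depend only on $\mathcal H$,
$$R_T(\mathcal H)\asymp\begin{cases}\sqrt{T\ln N}&\text{if }\mathcal R\text{ is finite},\\ T^{2/3}(\ln N)^{1/3}&\text{if }\mathcal R\text{ is infinite and }\preceq_{\mathcal H}\text{ has finite width},\\ T&\text{if }\preceq_{\mathcal H}\text{ has infinite width}.\end{cases}$$
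In the last case, $R_T(\mathcal H)\ge\min\{T,N\}/12$ for all $T\ge1$ and $N\ge2$.

Simplicity in the usual sense is therefore not enough. Thresholds on a line whose direction is unknown have VC dimension two, yet they fall in the last case.

### 7.2 A human who also learns

Now give the human a set $\Pi_2$ of $N_2$ monotone policies. Let $V(f,g)$ be the expected reward of a pair of policies, and measure regret against the best pair. The *policy space independence* of Bordt and von Luxburg says that $V(f,g)-V(f',g)$ does not depend on $g$.

**Corollary 9 (Both players learn).** Let $k=K^2m$ and $w_k<\infty$.

(a) Under policy space independence, if the machine runs Chain-EXP4 and the human runs EXP4, the regret is at most
$$\frac{5KT}{2m}+\sqrt{12Tw_k\ln N}+\sqrt{2TK\ln N_2}.$$

(b) If the machine may name the human's policy in each round, then even without independence it can achieve regret at most
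$$\frac{3KT}{2m}+\sqrt{12TN_2w_k\ln(NN_2)}.$$

Part (a) extends their Theorem 6 to continuous scores for monotone humans. In both parts, the number of machine policies enters only through its logarithm.

## 8 Related Literature

The closest techniques concern total orders. Kleinberg and Leighton (2003) obtain the exponent $2/3$ for posted prices by hiding a bump in a monotone demand curve. Okoroafor et al. (2023) show that estimating a distribution function on $n$ points from threshold queries takes $\Theta(\varepsilon^{-3}\log n)$ rounds. We take quantile probes and sandwiching from them. Zuo (2026) studies experts with ordered recommendations, mainly under two-point feedback. For one-point feedback and losses with monotone components, that paper proves a lower bound of order $\min\{\sqrt{TN},T^{2/3}\}$ by hiding an action in a slope. Our additions are the matching bounds for all partial orders, the sharp dependence on $K$ for scores, and the converse in Theorem 8.

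Chase et al. (2025), building on Ito (2024), prove the tight lower bound for bandits with expert advice. Their adversary is adaptive, so we give a separate argument for the i.i.d. model. The three exponents of Theorem 8 also occur in finite partial monitoring (Bartók et al., 2014). There the game is fixed and finite, whereas here every finite interface has exponent $1/2$.

Definition 1 is the monotonicity condition of Imbens and Angrist (1994), with the recommendation as the instrument. Della Penna et al. (2016) and Kallus (2018) study bandits with observed compliance. In decision support, Straitouri and Gomez Rodriguez (2023) obtain logarithmic dependence on the number of nested prediction sets. They assume that the human's *success* is monotone among sets containing the true label, and they observe that label. We assume nothing about rewards.

## 9 Discussion

**Interface design.** For a monotone human, the cost of an interface depends on how many of its messages are incomparable. Showing one of several continuous scores at a time permits efficient learning. Showing two at once does not, unless more is known about how she combines them.

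**What to record.** By Proposition 3, a system that logs outcomes but not decisions loses the worst-case benefit of monotonicity.

**Limitations.** For general orders we determine the regret only up to a factor of $K$, and for small $N$ a factor of $\sqrt{\ln N}$ remains. Theorem 8 covers two actions and proper machines. As in the lower bound of Bordt and von Luxburg, the human in our lower bounds follows her policy and does not use actions to send messages.

# Supplement

## A Proofs

In all lower bounds, the human's private context is her response itself, so $z=h$ and $g(r,z)=z(r)$.

### A.1 Two lemmas for the lower bounds

Call a pair $(M,L)$ *admissible* if $M\ge2$ is an integer and either

- $L=1$ and $M\le N$, or
- $L=\ln N$ and $M\le\sqrt N$.

For every $w\in\{2,3,\dots,\infty\}$, some admissible pair has $M\le w$ and $ML\ge D(w)/2$.

**Lemma 10 (A hidden recommendation).** Let $(M,L)$ be admissible, let $S\subseteq\mathcal R$ have size $M$, and let $v:S\times\mathcal R\to[0,1]$ satisfy $v(s,s)=1$. Suppose there are laws $P_s$ of $(h,Y)$ and reference laws $\nu_r$ such that, for all $s\in S$ and $r\in\mathcal R$:

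1. Under $P_s$, recommendation $r$ has expected reward $\frac12+\Delta1\{r=s\}$.
2. Under $P_s$, the law $\nu_r^s$ of the feedback to $r$ satisfies $\mathrm{KL}(\nu_r^s\|\nu_r)\le\kappa\, v(s,r)$.
3. We have $\sum_{s'}v(s',r)\le\beta M$ with $\beta\le\frac12$, and there are at most $2M+1$ distinct vectors $v(\cdot,r)$.

There is a universal $c_0>0$ such that, if $\kappa\le c_0\min\{1,L/(\beta T)\}$, every algorithm has regret at least $\Delta T/24$ on some i.i.d. instance. This instance has at most $N$ policies, all taking values in $S$, and its responses are drawn from the laws $P_s$.

*Proof.* We choose contexts and policies $f_i$ below. In instance $i$, draw $(h_t,Y_t)$ from $P_{f_i(x_t)}$, and let $\mathbb P_i$ be the law of the machine's history. Let $\mathbb P_0$ be the law when the feedback is instead drawn from $\nu_{r_t}$.

Put $\theta=\frac32\beta T\le\frac34T$. Call $i$ *heavy* if $\sum_tv(f_i(x_t),r_t)>\theta$. Let $\bar p$ and $\bar q$ be the averages over $i$ of $\mathbb P_i(i\text{ heavy})$ and $\mathbb P_0(i\text{ heavy})$.

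The regret in instance $i$ is $\Delta$ times the expected number of rounds with $r_t\ne f_i(x_t)$. If $i$ is not heavy, there are at least $T/4$ such rounds. So it suffices to prove $\bar p\le5/6$.

Modify $\mathbb P_i$ by using the reference feedback in every round $t$ with $\sum_{u\le t}v(f_i(x_u),r_u)>\theta$. This does not change the probability that $i$ is heavy. By the chain rule, the modified law has divergence at most $\kappa\theta$ from $\mathbb P_0$. Let $\Lambda=\min\{L,\beta T\}$ and write $\mathrm{kl}$ for binary relative entropy. Data processing and convexity give
$$\mathrm{kl}(\bar p,\bar q)\le\kappa\theta\le\tfrac32c_0\Lambda.\tag{3}$$
Fix a sufficiently large universal $\Lambda_0\ge100$ and set $c_0=1/(27\Lambda_0)$.

*Case $\Lambda\le\Lambda_0$.* Use the $M$ constant policies with values in $S$. By condition 3, at most $\beta MT/\theta=2M/3$ of them are heavy, so $\bar q\le2/3$. The right side of (3) is at most $1/18$. Pinsker's inequality gives $\bar p\le2/3+1/6$.

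*Case $\Lambda>\Lambda_0$.* Now $L=\ln N>\Lambda_0$ and $M\le\sqrt N$. Let $x_t$ be uniform on $S^N$, and let $f_i(x)$ be the $i$-th coordinate of $x$. Put $n=\lceil20M\ln(2M+1)\rceil$. For large enough $\Lambda_0$ we have $n\le N^{3/4}$.

Fix a set $J$ of $n$ policies and a deterministic sequence $r_1,\dots,r_T$. The sum $\sum_{i\in J}\sum_tv(f_i(x_t),r_t)$ has independent terms in $[0,1]$ and mean at most $n\beta T$. By Chernoff's bound, it exceeds $n\theta$ with probability at most $e^{-n\beta T/10}$. Take a union bound over all sequences of vectors $v(\cdot,r_t)$. Since $\beta M\ge1$,
$$\mathbb P_0(\text{all }i\in J\text{ are heavy})\le(2M+1)^Te^{-n\beta T/10}\le e^{-n\beta T/20}.$$
Let $H$ be the number of heavy policies. Averaging over $J$ yields
$$\mathbb E_0\Big[\Big(\frac{(H-n)_+}{N}\Big)^n\Big]\le\mathbb E_0\Big[\binom Hn\Big/\binom Nn\Big]\le e^{-n\beta T/20}.$$
By Jensen's inequality, $\bar q\le n/N+e^{-\beta T/20}\le2e^{-\Lambda/20}$. Finally, $\mathrm{kl}(\bar p,\bar q)\ge\bar p\ln(1/\bar q)-\ln2$, so (3) gives
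$$\bar p\le\frac{\frac32c_0\Lambda+\ln2}{\Lambda/20-\ln2}\le\frac56.\qquad\square$$

**Lemma 11 (A monotone human who hides a recommendation).** Let $S\subseteq\mathcal R$ be a finite set that is a union of $k$ antichains, and let $0<\delta\le1$. Let $\lambda(r)$ be the largest size of a chain in $\{s\in S:s\prec r\}$, and put $\phi=K\lambda/k$. There are laws $P_s$ with monotone responses that satisfy conditions 1 and 2 of Lemma 10 with $\Delta=\delta/55$, $\kappa=36\delta^2$ and
$$v(s,r)=1\{r=s\}+K^{-2}\,1\{r\succ s,\ \phi(r)<\phi(s)+\delta\}.$$

*Proof.* The function $\phi$ is monotone with values in $[0,K]$. Draw independently

- $U$ uniform on $[0,1)$,
- an integer $Z$ with $\mathbb P(Z=j)\propto e^{-|j|/K}$, and
- fair coins $Y(1),\dots,Y(K)\in\{0,1\}$.

Put $B(u)=Z+\lfloor U+u\rfloor$ and let $q_u$ be its law. Write $[b]$ for the integer $b$ clipped to $\{1,\dots,K\}$. The reference law $\nu_r$ is that of $[B(\phi(r))]$ together with an independent fair coin.

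*The response.* Fix $s\in S$. Let $\phi_s(r)=\max\{\phi(r),\phi(s)+\delta\}$ if $r\succ s$, and $\phi_s(r)=\phi(r)$ otherwise. For $r\ne s$, set $h(r)=[B(\phi_s(r))]$.

Let $B^-=B(\phi(s))$ and $B^+=B(\phi(s)+\delta)$. The function $\phi_s$ is monotone, at most $\phi(s)$ below $s$, and at least $\phi(s)+\delta$ strictly above $s$. Hence either choice $h(s)\in\{[B^-],[B^+]\}$ makes $h$ monotone.

The event $E=\{B^+=B^-+1\}$ depends only on $U$ and has probability $\delta$. Given $U$, we have $1\le B^-\le K-1$ for $K-1$ values of $Z$, all with $|Z|<K$. Since $\sum_je^{-|j|/K}\le2K+1$, these values have total probability at least $(K-1)/(e(2K+1))\ge1/(5e)$. So the event $G=\{Y([B^+])>Y([B^-])\}$ has probability at least $\delta/(20e)\ge\Delta$.

On $G$, let the human *switch* to $h(s)=[B^+]$ with independent probability $\Delta/\mathbb P(G)$. In all other cases let $h(s)=[B^-]$.

*Condition 1.* The actions $[B^-]$ and $h(r)$ for $r\ne s$ are independent of $Y$, so they earn $1/2$ in expectation. A switch has probability $\Delta$ and raises the reward from $0$ to $1$.

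*Condition 2.* By data processing, we may reveal the action before clipping. If a likelihood ratio is everywhere within $\epsilon$ of $1$, then $\mathrm{KL}\le\chi^2\le\epsilon^2$.

First let $r\ne s$. The reward is an independent fair coin. If $v(s,r)=0$, then $\phi_s(r)=\phi(r)$ and the laws agree. Otherwise $0<\phi_s(r)-\phi(r)\le\delta$. The function $u\mapsto q_u(b)$ interpolates linearly between its values $\mathbb P(Z=b-j)$ at integers $j$. So $\ln q_u(b)$ is Lipschitz in $u$ with constant $e^{1/K}-1\le2/K$. The likelihood ratio is therefore within $4\delta/K$ of $1$, and the divergence is at most $16\delta^2/K^2$.

Now let $r=s$. Without switches, the pair $(b,y)$ would have probability $q_{\phi(s)}(b)/2$. Switches occur only on $E$, and they change this probability by at most $\max_\pm\mathbb P(E,B^\pm=b)$. With $j=\lfloor\phi(s)\rfloor$, we have $B^\pm-Z\in\{j,j+1,j+2\}$. Hence
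$$\mathbb P(E,B^\pm=b)\le\delta\max_{0\le i\le2}\mathbb P(Z=b-j-i)\le\delta e^{2/K}q_{\phi(s)}(b).$$
The likelihood ratio is within $2e\delta<6\delta$ of $1$. $\square$

### A.2 Proof of Proposition 3

Take an admissible pair with $M\le|\mathcal R|$ and $ML\ge D(|\mathcal R|)/2$, and any $S$ of size $M$. Under $P_s$, let the rewards be independent fair coins. For $r\ne s$, let $h(r)=2$ if $r\succ s$ and $h(r)=1$ otherwise. If $Y(2)>Y(1)$, let $h(s)=2$ with probability $4\Delta$. In all other cases let $h(s)=1$.

This response is monotone. The reward is Bernoulli with mean $\frac12+\Delta1\{r=s\}$. Apply Lemma 10 with the reward as feedback, $v(s,r)=1\{r=s\}$, $\beta=1/M$, $\kappa=4\Delta^2$ and $\Delta=c\min\{1,\sqrt{ML/T}\}$. $\square$

### A.3 Proof of Theorem 4

The case $k=1$ follows from $k=2$ after halving $c$. So assume $k\ge2$, which gives $w_k\ge2$. Take an admissible pair with $M\le w_k$ and $ML\ge D(w_k)/2$. Let $S$ be a union of $k$ antichains with $|S|=M$. Apply Lemma 11 with
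$$\delta=c\min\{1,\ K/k,\ \sqrt{ML/T}\}.$$
If $s\in S$ and $r\succ s$, then $\lambda(r)\ge\lambda(s)+1$, so $\phi(r)\ge\phi(s)+\delta$. Thus $v(s,r)=1\{r=s\}$, and condition 3 holds with $\beta=1/M$. For small enough $c$, Lemma 10 gives regret at least $\delta T/(55\cdot24)$. $\square$

### A.4 Proof of Theorem 5

Condition on the past and on $(x_t,h_t,Y_t)$, and drop the index $t$. The least and greatest elements of each chain are probes, so $r^\pm$ exist. Put
$$d(r)=h(r^+)-h(r^-),\qquad\tilde\ell(r)=\ell(r^-)-d(r).$$
By Step 4, $\hat\ell(r)\ge0$ and $\mathbb E\hat\ell(r)=\tilde\ell(r)+K-1$. By (2), $\tilde\ell(r)\le\ell(r)$.

*Bias.* Call a nonempty set of all elements strictly between two consecutive probes of a chain $\Gamma$ a *gap*. By Step 2, each gap has mass at most $p(\Gamma)/m$. The increments of $h$ between consecutive probes are nonnegative and sum to at most $K-1$. Summing over chains,
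$$\sum_rp(r)d(r)\le K/m.\tag{4}$$
Since $|\ell(r^+)-\ell(r^-)|\le d(r)$,
$$\mathbb E\ell(r_t)=\sum_rp(r)\frac{\ell(r^-)+\ell(r^+)}2\le\sum_rp(r)\tilde\ell(r)+\frac{3K}{2m}.\tag{5}$$

*Second moment.* A probe has $\pi(r)\ge p(r)$, so $p(r)\mathbb E\hat\ell(r)^2\le1+K^2p(r)$. For $r$ in a gap $G$, we have $\pi(r^\pm)\ge p(G)/2$. The two indicators in $\hat\ell(r)$ are disjoint, so
$$\sum_{r\in G}p(r)\mathbb E\hat\ell(r)^2\le4K^2.$$
A chain with more than $k$ elements has at most $m+1$ probes and $m$ gaps, and $m+1+4K^2m\le5k$. Therefore
$$\sum_rp(r)\mathbb E\hat\ell(r)^2\le K^2+5\sum_\Gamma\min\{|\Gamma|,k\}\le K^2+5w_k.$$
If $|\mathcal R|\ge k$, then $w_k\ge k\ge K^2$, and the bound is at most $6w_k$. If $|\mathcal R|<k$, all elements are probes. The shift $K-1$ then cancels in the update, and without it the second moment is at most $|\mathcal R|=w_k$.

*Conclusion.* For nonnegative losses and every $f\in\Pi_1$, exponential weights satisfies
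$$\sum_t\sum_rp_t(r)\hat\ell_t(r)-\sum_t\hat\ell_t(f(x_t))\le\frac{\ln N}\eta+\frac\eta2\sum_t\sum_rp_t(r)\hat\ell_t(r)^2.$$
Take expectations. The shifts cancel on the left. Using (5) and $\tilde\ell\le\ell$, we get
$$\mathrm{Reg}_T\le\frac{3KT}{2m}+\frac{\ln N}\eta+3\eta Tw_k,$$
which is the claim for the stated $\eta$.

Monotonicity was used only for (5) and for $\tilde\ell\le\ell$. Without it, each fails by at most $K$, because $|\tilde\ell(r)-\ell(r')|\le K$ for all $r,r'$. $\square$

### A.5 Proof of Theorem 6

The upper bound follows from Theorem 5, the inequality $w_{K^2m}\le K^2w_m$, and the bounds $T$ and $O(\sqrt{TN})$.

For the lower bound, we find $k$ with
$$\min\{T,\ KT/k,\ \sqrt{Tw_k\ln N}\}\ge\rho_T/3.$$
Let $j$ be the least positive integer with $KT/j\le\sqrt{Tw_j\ln N}$. If $j=1$, take $k=1$. Otherwise take $k=j-1$. Then $w_j\le2w_k$, so
$$KT/k>\sqrt{Tw_k\ln N}\ge\sqrt{Tw_j\ln N/2}\ge\rho_T/(2\sqrt2).$$

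Apply Theorem 4 with this $k$. The inequality $D(w_k)\ge\min\{w_k,N\}$ gives the general bound. If $\sqrt N\ge\min\{T,|\mathcal R|\}$, then $D(w_k)\ge\min\{w_k,T\}\ln N$, which gives the sharp one. $\square$

### A.6 Proof of Theorem 7

On a chain, $w_k\le k$. If $T\ge\ln N$, Theorem 5 with $m=\lceil(T/\ln N)^{1/3}\rceil$ gives regret at most $7KT^{2/3}(\ln N)^{1/3}$. If $T<\ln N$, this bound is trivial. The baselines give the other terms.

For the lower bound, take an admissible pair with $M\le|\mathcal R|$ and a set $S=\{s_1\prec\dots\prec s_M\}$. Apply Lemma 11 with $k=M$ and
$$\delta=c\min\{1,\ K^3/M,\ \sqrt{ML/T}\},\qquad c\le1/2.$$
Here $\phi(s_j)=K(j-1)/M$. For a given $r$, the conditions $r\succ s_j$ and $\phi(r)<\phi(s_j)+\delta$ say that
$$1\le\lambda(r)-j+1<\delta M/K.$$
Fewer than $K^2$ indices $j$ satisfy this, and none do if $M\le3$. So $\sum_sv(s,r)\le2$, and the sum is at most $1$ if $M\le3$. The vector $v(\cdot,r)$ depends only on the position of $r$ relative to $S$, for which there are at most $2M+1$ possibilities. Condition 3 thus holds with $\beta=\min\{1/2,2/M\}$, and Lemma 10 gives
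$$R_T\ge c\min\{T,\ K^3T/M,\ \sqrt{TML}\}.$$

The last two terms both equal $KT^{2/3}L^{1/3}$ at $M^*=K^2(T/L)^{1/3}$. Choose the largest permitted $M\le\max\{2,M^*\}$. For $L=1$, we get
$$R_T\ge c\min\{T,\ \sqrt{TN},\ \sqrt{T|\mathcal R|},\ KT^{2/3}\}.$$
This proves the general bound, and also the sharp one if $N<4$. For $N\ge4$ and $L=\ln N$, we get
$$R_T\ge c\min\Big\{T,\ \sqrt{T\min(|\mathcal R|,\sqrt N)\ln N},\ KT^{2/3}(\ln N)^{1/3}\Big\}.$$
This is at least $c\sigma_T$ when $\sqrt N\ge\min\{T,|\mathcal R|\}$. $\square$

### A.7 Proof of Theorem 8

The upper bounds follow from EXP4, from Theorem 5 with $w_k\le kw_1$ and $m=\lceil(T/\ln N)^{1/3}\rceil$, and from the trivial bound $T$.

In each lower bound, all policies take values in a finite set $S$. A proper machine is confined to $S$, so only the restrictions of the responses to $S$ matter.

*Finite $\mathcal R$.* Choose $h\in\mathcal H$ and a two-point set $S$ on which $h$ is not constant. Under $P_s$, the response is $h$. Action $h(s)$ has a Bernoulli reward with mean $\frac12+\Delta$, and the other action has one with mean $\frac12$. Apply Lemma 10 on $S$ with $L=\ln N$, $v(s,r)=1\{r=s\}$, $\beta=\frac12$, $\kappa=4\Delta^2$ and $\Delta=c\sqrt{\ln N/T}$.

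*Infinite $\mathcal R$ of finite width.* By (1) with $k=1$, there are arbitrarily long chains. Take $s_0\prec\dots\prec s_{M+1}$ with $M=T$. For each $0\le j\le M$, some $h\in\mathcal H$ has $h(s_j)=0$ and $h(s_{j+1})=1$, and this $h$ is monotone. Hence every monotone response on $S=\{s_1,\dots,s_M\}$ is the restriction of a member of $\mathcal H$. Theorem 7, applied to $S$, gives the bound.

*Infinite width.* Take a large antichain $r_1,\dots,r_n$. For $i<j$, choose $h_{ij},h'_{ij}\in\mathcal H$ whose values at $(r_i,r_j)$ are $(1,0)$ and $(0,1)$ respectively. Colour each triple $i<j<l$ by the bits $h_{jl}(r_i)$, $h_{il}(r_j)$, $h_{ij}(r_l)$ and the three corresponding bits for $h'$.

For large $n$, Ramsey's theorem gives a monochromatic set of $N+4$ recommendations. Relabel them $-1,0,\dots,N+2$ in order, and let $S=\{1,\dots,N\}$. There are now bits $b_1,b_2,b_3$ such that every $h_{ij}$ equals $b_1$ before $i$, $b_2$ strictly between $i$ and $j$, and $b_3$ after $j$.

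Call a pattern $(u_1,u_2,u_3)$ *available* if, for every $i\in\{0,\dots,N+1\}$, some member of $\mathcal H$ equals, on $S$, $u_1$ before $i$, $u_2$ at $i$ and $u_3$ after $i$. The responses $h_{i,N+2}$ and $h_{-1,i}$ make $(b_1,1,b_2)$ and $(b_2,0,b_3)$ available. Use the first if $b_2=0$ and the second if $b_2=1$. This shows that one of
$$(0,1,0),\quad(1,0,1),\quad(1,1,0),\quad(1,0,0)$$
is available. In the same way, $h'$ provides one of
$$(0,1,0),\quad(1,0,1),\quad(0,0,1),\quad(0,1,1).$$

Use the $N$ constant policies, and define instance $i\in S$ as follows.

- If $(0,1,0)$ is available, the response is $l\mapsto1\{l=i\}$ and the reward equals the action.
- Otherwise, if $(1,0,1)$ is available, the response is $l\mapsto1\{l\ne i\}$ and the reward is one minus the action.
- Otherwise, both $l\mapsto1\{l\le i\}$ and $l\mapsto1\{l\ge i\}$ are restrictions of members of $\mathcal H$, after shifting the pattern by one position if necessary. The response is one of the two with equal probability, and the reward equals the action.

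In each case, recommendation $i$ earns $1$. Every other recommendation earns at most $1/2$ in expectation, and its feedback has a law that does not depend on $i$. For uniform $i$, the machine therefore misses $i$ throughout the first $T'=\min\{T,\lfloor N/2\rfloor\}$ rounds with probability at least $1/2$. Its regret is at least $T'/4\ge\min\{T,N\}/12$. $\square$

### A.8 Proof of Corollary 9

(a) Implement the human's EXP4 by drawing a policy $g_t$ before round $t$. Let $(f^*,g^*)$ be an optimal pair. Policy space independence gives
$$V(f^*,g^*)-y_t=\big[V(f^*,g_t)-y_t\big]+\big[V(f_t,g^*)-V(f_t,g_t)\big].$$
The policies $f_t$ and $g_t$ are independent of $(x_t,z_t,Y_t)$. Theorem 5, with $h_t=g_t(\cdot,z_t)$, therefore bounds the expected sum of the first brackets.

For the second brackets, the guarantee of EXP4 is
$$\mathbb E\sum_t\big[Y_t(g^*(r_t,z_t))-Y_t(g_t(r_t,z_t))\big]\le\sqrt{2TK\ln N_2}.$$
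By (4), any monotone $h$ that does not depend on the machine's current draw satisfies
$$\mathbb E|h(r_t)-h(f_t(x_t))|=\tfrac12\sum_rp(r)\big(h(r^+)-h(r^-)\big)\le\frac K{2m}.$$
Apply this to $g^*(\cdot,z_t)$ and $g_t(\cdot,z_t)$. Replacing $r_t$ by $f_t(x_t)$ in the EXP4 guarantee costs at most $KT/m$, and it yields the expected sum of the second brackets.

(b) Treat $(r,g)\in\mathcal R\times\Pi_2$ as the recommendation, with $(r,g)\preceq(r',g')$ if and only if $g=g'$ and $r\preceq r'$. This order has $k$-width $N_2w_k$, and the response $(r,g)\mapsto g(r,z_t)$ is monotone. Apply Theorem 5 to the at most $NN_2$ policies $x\mapsto(f(x),g)$. $\square$
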